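# Anderson Acceleration for Nonconvex ADMM without Smoothness or Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADMM is often applied to problems with no smooth term, and its Anderson-accelerated versions are often safeguarded by a residual alone. The convergence theorem of Ouyang, Peng, Yao, Zhang and Deng covers neither practice: it needs a term with Lipschitz gradient and a decrease test on the Douglas–Rachford envelope. We remove both requirements by adding to their solver a residual test and a damped mode with multiplier updates. For subanalytic data, every bounded run converges and its primal iterates have finite length, with no rank condition, Lipschitz continuity or constraint qualification. The limit is a Douglas–Rachford fixed point, an asymptotically stationary point, or a stationary point of the constraint violation. For almost every linear perturbation of the problem, bounded runs with a feasible limit eventually keep a constant penalty and converge r-linearly, multipliers included. The original theorem is a special case.

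## 1. Introduction

Many tasks in geometry processing, simulation and imaging take the form

$$\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Ax-Bz=c. \tag{1}$$

The alternating direction method of multipliers (ADMM) suits such problems because it handles $f$ and $g$ separately. Its final convergence can be slow, however.

Ouyang et al. [OPY20] address this by applying Anderson acceleration to the equivalent Douglas–Rachford (DR) iteration. Their main theorem states that the whole sequence converges to a fixed point on level-bounded subanalytic problems. It has two important restrictions. First, one function in the DR formulation must have a Lipschitz gradient, which forces $A$ to be surjective. This excludes three of their five nonconvex experiments. Second, accelerated steps must decrease the DR envelope. They also propose a cheaper test on the residual, but leave it without a guarantee.

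Neither restriction can simply be deleted, as Section 5 shows. In this paper we extend the solver so that both can be dropped, while keeping the same two types of subproblem. Our contributions are:

- We prove convergence of the whole sequence when both terms are nonsmooth and extended-valued, without a constraint qualification (Theorem 4.1). The main tool is a Łojasiewicz inequality that remains valid when the multipliers and the penalty are unbounded.
- The theorem allows an acceptance test that uses no function values. This strengthens [OPY20] even under its own hypotheses (Corollary 4.2).
- Under an error bound, which holds generically at feasible limits, we prove that the penalty stays bounded and the convergence is r-linear (Theorem 4.3).

## 2. Related Works

**ADMM and DR splitting.** The standard nonconvex analyses assume a smooth term, together with a range or regularity condition on the constraint [LP16, BST18, WYZ19, TP20]. Recent work goes further. Atenas and Solodov [AS26] treat nonsmooth Clarke regular terms, and [XYL26] gives a local analysis of ADMM with polyhedral nonsmooth terms. For variable-smoothing methods, Tao gives counterexamples to convergence [Tao26a] and proves finite primal length under a Kurdyka–Łojasiewicz (KL) condition on a lifted potential [Tao26b]. We need no Clarke regularity, and our smoothing parameter need not tend to zero.

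**Augmented Lagrangian methods.** Safeguarded multiplier methods handle general constraints, but their global theorems concern accumulation points [ABMS07, DJKM23]. The algorithm closest to ours is the two-level ADMM of Sun and Sun [SS23], whose global guarantees are also subsequential. We borrow this architecture, the use of DR on a smoothed term [LP16], and the idea of a relative inner stopping rule [ES13]. To our knowledge, convergence of the whole sequence has not been proved for a multiplier method in the present generality.

**Anderson acceleration.** Residual safeguards for Anderson acceleration [And65] have been analyzed for contractive or nonexpansive maps [FZB20, OTMD20, BL26]. Our decreasing threshold is adapted from [FZB20]. It is noted in [OLM22] that the guarantees such safeguards can give without nonexpansiveness are unclear. For nonconvex DR, existing results either use the envelope [OPY20, TSP20] or are local [LBWW24].

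## 3. Algorithm

### 3.1. Preliminary

**ADMM and DR splitting.** Define on $\mathbb R^n$

$$\varphi_1(w)=\inf\{f(x):Ax=w\},\qquad \varphi_2(w)=\inf\{g(z):Bz+c=w\}.$$

A proximal point of either function is obtained from one ADMM subproblem. ADMM with penalty $1/\gamma$ is equivalent to iterating

$$\mathcal G(s)=\{s+v-u:\ u=\mathrm{prox}_{\gamma\varphi_1}(s),\ v\in\mathrm{prox}_{\gamma\varphi_2}(2u-s)\}$$

[TP20, Section 5]. We write $\hat\partial,\partial,\partial^\infty$ for the regular, limiting and horizon subdifferentials [RW98]. With $\gamma_0$ the initial step size, we assume:

- **(H.1)** $\varphi_1$ is proper and lower semicontinuous, and $\varphi_1+\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma\ge0$.
- **(H.2)** $\varphi_2$ is proper and lower semicontinuous, and $\varphi_2+\frac1{2\bar\gamma}\|\cdot\|^2$ is bounded below for some $\bar\gamma>\gamma_0$.
- **(H.3)** The graphs of $\varphi_1$ and $\varphi_2$ are subanalytic.

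The weak convexity in (H.1) can always be arranged by a reformulation (Remark 4.5).

**Anderson acceleration.** Given recent points $s_i$ with fixed-point residuals $r_i$, the candidate is $\tilde s=\sum_i\alpha_i(s_i+r_i)$, where the weights minimize $\|\sum_i\alpha_ir_i\|$ subject to $\sum_i\alpha_i=1$. Our analysis holds for any memory size, and indeed for any candidate.

### 3.2. Anderson Acceleration Based on Damped DR Splitting

The solver has a damping parameter $\mu$ and runs in one of two modes.

- **Damped mode:** $\mu=2\gamma$, with $\gamma_0\sigma\le1/8$. No smoothness is needed.
- **Classical mode:** $\mu=0$. As in [OPY20], $\nabla\varphi_1$ must be $L$-Lipschitz, with $\gamma_0L<1$ and $\gamma_0\sigma<1/2$.

#### 3.2.1. Proximal operators

Given a reference multiplier $\eta$, we apply DR splitting to $\phi+\varphi_2$, where

$$\phi(w)=\min_q\Big\{\varphi_1(q)+\langle\eta,w-q\rangle+\tfrac1{2\mu}\|w-q\|^2\Big\}, \tag{2}$$

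and $\phi=\varphi_1$ if $\mu=0$. An evaluation at $s$ computes

$$p=\mathrm{prox}_{(\gamma+\mu)\varphi_1}(s+\mu\eta),\quad \lambda=\frac{s+\mu\eta-p}{\gamma+\mu},\quad u=s-\gamma\lambda,\quad v\in\mathrm{prox}_{\gamma\varphi_2}(2u-s). \tag{3}$$

Put $r=v-u$, $e=-r/\gamma$ and $\Delta=v-p$. The optimality conditions give

$$\lambda\in\hat\partial\varphi_1(p),\qquad e-\lambda\in\hat\partial\varphi_2(v),\qquad \Delta=\mu(\lambda-\eta)+r. \tag{4}$$

For $\mu>0$, the point $p$ solves (2) at $w=u$. In both modes, therefore, $\lambda=\nabla\phi(u)$ and $u=\mathrm{prox}_{\gamma\phi}(s)$. We use the residuals

$$\rho^{\rm d}=\|e\|,\qquad \rho^{\rm p}=\sqrt\mu\,\|\lambda-\eta\|,\qquad \rho=\max\{\rho^{\rm d},\rho^{\rm p}\}.$$

#### 3.2.2. Criteria for accepting a candidate

The DR envelope of $\phi+\varphi_2$ is

$$\psi(s)=\min_w\Big\{\phi(u)+\langle\lambda,w-u\rangle+\varphi_2(w)+\tfrac1{2\gamma}\|w-u\|^2\Big\}, \tag{5}$$

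and the minimum is attained at $v$. The *envelope test* is that of [OPY20], scaled by $\gamma$:

$$\psi(s)-\psi(\tilde s)\ge\tfrac\nu\gamma\big(\|r\|^2+\|\tilde s-s\|^2\big). \tag{E}$$

The *residual test* uses a threshold $T$ maintained by the solver:

$$\max\{\rho(s),\rho(\tilde s)\}\le T/4,\qquad \|\tilde s-s\|\le\sqrt\gamma\,\omega(T). \tag{R}$$

Here $\omega\ge0$ is nondecreasing and $\int_0^1\omega(t)\,dt/t<\infty$. For example, $\omega$ may be any multiple of $t^\tau$ with $\tau>0$. A step passing (R) may increase both the envelope and the residual.

#### 3.2.3. Recovery of the ADMM variables

The subproblems in (3) return $x,z$ with $p=Ax$ and $v=Bz+c$. They satisfy

$$A^T\lambda\in\hat\partial f(x),\qquad B^T(e-\lambda)\in\hat\partial g(z),\qquad Ax-Bz-c=-\Delta .$$

Thus $\rho$ controls the error in the optimality conditions of (1). If $\rho=0$, then $s\in\mathcal G(s)$.

> **Algorithm 1.**
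> **Data:** $s_0$, $\gamma_0$, $\omega$, and constants $\nu,R>0$, $D\ge4$, $\vartheta\in[\frac12,1)$. Set $\eta=0$ and $T=\infty$.
>
> For $k=0,1,\dots$:
>
> 1. Evaluate (3), reusing the evaluation of an accepted candidate. Stop if $\rho=0$. Set $T\leftarrow\min\{T,D\rho\}$.
> 2. If $\rho^{\rm d}\le\rho^{\rm p}$, take a *multiplier step*:
>    - If $\rho\le T$, set $T\leftarrow\vartheta T$. Otherwise halve $\gamma$ and $\mu$.
>    - Let $\eta$ be the projection of $\lambda$ onto the ball $\{\|\cdot\|\le R\gamma^{-1/3}\}$.
>    - Set $s\leftarrow v+\gamma\nabla\phi(v)$ with the new $\phi$, and clear the Anderson history.
> 3. Otherwise form a candidate $\tilde s$ and take one of the following steps:
>    - $s\leftarrow\tilde s$, allowed if (E) holds;
>    - $s\leftarrow\tilde s$ and $T\leftarrow\vartheta T$, allowed if (R) holds;
>    - the plain step $s\leftarrow s+r$, always allowed.

A subscript $k$ denotes the value after line 1 of iteration $k$. Computing $\nabla\phi(v)$ costs one proximal step of $\varphi_1$. An implementation that checks only (R) never evaluates $f$ or $g$ outside the subproblems.

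### 3.3. Discussion

**Comparison with [OPY20].** In classical mode, line 2 is never executed. Every run of their solver under the envelope test with $\nu_1,\nu_2>0$ is then a run of Algorithm 1 with $\nu=\gamma\min\{\nu_1,\nu_2\}$.

**Timing of the multiplier step.** Line 2 interrupts the inner iteration early, because solving the inner problems exactly can destroy convergence. The following example is similar to one in [WYZ19]. On $\mathbb R^2$, let $\varphi_1$ be the indicator of $\{w_2=0\}$, and let $\varphi_2=w_1w_2$ with domain $|w_1|\le1$. For $\eta=(0,\eta_2)\neq0$, the minimizer of $\phi+\varphi_2$ has $w_1=\operatorname{sign}\eta_2$, and the next multiplier is $(0,-w_1)$. Hence $w_1$ alternates forever, whatever the penalties.

## 4. Convergence Analysis

We consider runs that do not stop. A run is *bounded* if $p_k$, $v_k$, $\varphi_1(p_k)$ and $\varphi_2(v_k)$ are bounded. Nothing is assumed about the multipliers.

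**Theorem 4.1.** *Assume (H.1)–(H.3). Every bounded run of Algorithm 1, in either mode, satisfies*

$$\sum_k\big(\|u_{k+1}-u_k\|+\|v_k-u_k\|\big)<\infty,$$

*and $(s_k,p_k,u_k,v_k)$ converges to a point $(s^*,p^*,u^*,u^*)$. Exactly one of the following holds.*

**(a)** *The step size is eventually constant. Then $p^*=u^*$, the multipliers $\lambda_k$ converge, $s^*\in\mathcal G(s^*)$ and $u^*=\mathrm{prox}_{\gamma\varphi_1}(s^*)$. In particular, $0\in\partial\varphi_1(u^*)+\partial\varphi_2(u^*)$.*

**(b)** *$\gamma_k\to0$ and $p^*=u^*$. Then $u^*$ is asymptotically stationary: along the iterations that halve $\gamma$, (4) holds with $e_k\to0$ and $(1+\|\lambda_k\|)\|\Delta_k\|\to0$. If moreover $\varphi_2$ is continuous on its domain and*

$$N_{\mathrm{dom}\,\varphi_1}(u^*)\cap\big(-\partial^\infty\varphi_2(u^*)\big)=\{0\}, \tag{6}$$

*then $0\in\partial\varphi_1(u^*)+\partial\varphi_2(u^*)$.*

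**(c)** *$\gamma_k\to0$ and $p^*\ne u^*$. Then the limit is stationary for the constraint violation: $p^*$ is the point of $\mathrm{dom}\,\varphi_1$ nearest to $u^*$, and $u^*$ is a point of $\mathrm{dom}\,\varphi_2$ nearest to $(p^*+u^*)/2$.*

The proof occupies Appendices A–C. Case (c) cannot be omitted, since the hypotheses allow infeasible problems. It is impossible if either function is real-valued. If $\varphi_1$ is real-valued, (6) also holds.

**Corollary 4.2.** *Suppose the problem and the step size satisfy the hypotheses of the global convergence theorem of [OPY20]. Then every run in classical mode is bounded and satisfies (a), whether it uses (E), (R) or both.*

Appendix E contains the verification. We next consider the rate.

**Theorem 4.3.** *In the setting of Theorem 4.1, let $\omega(t)=O(t^\tau)$ as $t\to0$, for some $\tau>0$.*

**(i)** *If case (a) holds and $|\psi_k-\lim_j\psi_j|=O(\rho_k^2)$, then $(s_k,p_k,u_k,v_k,\lambda_k)$ converges r-linearly.*

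**(ii)** *Both hypotheses of (i) hold if $p^*=u^*$ and there are $\lambda^*$ and $C,\varepsilon>0$ such that*

$$\|v_k-u^*\|+\|\lambda_k-\lambda^*\|\le C\rho_k\quad\text{for all large }k\text{ with }\rho_k\le\varepsilon. \tag{7}$$

**(iii)** *Replace $\varphi_2$ by $\varphi_2(\cdot+d)-\langle b,\cdot\rangle$. For Lebesgue-almost every $(b,d)\in\mathbb R^{2n}$, every bounded run with $p^*=u^*$ satisfies (7).*

See Appendix D for the proof. In terms of (1), the perturbation changes $c$ and adds a linear term to $g$. The index $k$ counts all iterations, so the rate is linear in the number of subproblem solves. In classical mode with only (E), a KL exponent of $1/2$ implies the inequality in (i). This recovers the rate statement of [OPY20].

### 4.1. Assumptions on $f$ and $g$

Assumption (H.3) holds if $f$ and $g$ are semialgebraic. If $f$ is convex, so is $\varphi_1$, for every $A$. Boundedness can be checked as follows.

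**Proposition 4.4.** *Under (H.1) and (H.2), every run is bounded in each of these situations:*

1. *The mode is classical and $\varphi_1+\varphi_2$ is level-bounded.*
2. *The mode is damped, $\varphi_1$ is Lipschitz on $\mathbb R^n$, and $\varphi_1+\varphi_2$ is level-bounded.*
3. *The mode is damped, $\mathrm{dom}\,\varphi_2$ is bounded, $\varphi_1$ has an affine minorant, and both functions are bounded on bounded subsets of their domains.*

The proof is in Appendix E.

**Remark 4.5.** Consider $\min\sum_if_i(x_i)$ subject to $\sum_iA_ix_i=c$, with any number of nonconvex blocks. Let $\varphi_1$ be the indicator of $\{\sum_iw_i=c\}$, and let $\varphi_2(w)=\sum_i\inf\{f_i(x_i):A_ix_i=w_i\}$. Then (H.1) holds with $\sigma=0$, and the proximal step of $\varphi_2$ splits into the usual subproblems. Subject to (H.2) and (H.3), Theorem 4.1 therefore applies even when no block is smooth or weakly convex.

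## 5. Examples

**Problems from [OPY20].** For compressed manifold modes, $\varphi_1$ is convex and real-valued, and $\varphi_2$ is the indicator of a compact semialgebraic set. By Proposition 4.4(3) and Theorem 4.1, every damped run converges to a stationary point, for every initial point and penalty.

For their image segmentation problem, $\varphi_1$ is a convex quadratic on a subspace, and $\varphi_2$ is the indicator of a box times a sphere. Again every damped run converges, although case (c) is not excluded. For wire mesh design with closed semialgebraic constraint sets, the theorem applies to every bounded run.

**A constant penalty is not enough.** Take $\varphi_1=2|w|$ and $\varphi_2=-|w|$. A fixed point of $\mathcal G$ requires $0\in\hat\partial\varphi_1(u)+\hat\partial\varphi_2(u)$. This fails for $u\ne0$, and $\hat\partial\varphi_2(0)$ is empty. So $\mathcal G$ has no fixed point for any $\gamma$. By Proposition 4.4(2) and case (b), Algorithm 1 nevertheless converges to the minimizer $0$.

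**The original residual test can cycle.** That test accepts a candidate whose residual norm does not exceed the current one, and takes a plain step otherwise. Let $F$ be the continuous piecewise linear function with nodes

$$(-1,-3),\quad(0,1),\quad(1,2),\quad(3,6),$$

and with slope $-\frac12$ outside $[-1,3]$. Then $I+F$ is an increasing bijection. Set $\gamma=1$, $\varphi_1=0$ and $\varphi_2'=(I+F)^{-1}-I$. The function $\varphi_2$ is coercive and piecewise quadratic, so the problem satisfies all hypotheses of [OPY20], and $\mathcal G=I+F$.

With memory one, the Anderson candidate is the secant root. Starting from $s_0=0$, $s_1=1$, we obtain:

| Last two iterates | Candidate | Candidate residual norm | Current residual norm | Next iterate |
|---|---|---|---|---|
| $0,\,1$ | $-1$ | $3$ | $2$ | $3$ (plain) |
| $1,\,3$ | $0$ | $1$ | $6$ | $0$ (accepted) |
| $3,\,0$ | $-3/5$ | $7/5$ | $1$ | $1$ (plain) |

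The run cycles through three points, none of which is fixed. With (R), it converges by Corollary 4.2.

## 6. Concluding Remarks

Multiplier updates and steps accepted by (R) may both raise the envelope. Lemma B.2 shows that these increases are too small to prevent convergence, even when the penalty diverges.

Some limitations remain. The nonsmooth results concern the damped solver rather than unmodified ADMM. Outside the situations of Proposition 4.4, boundedness is a hypothesis. An infeasible limit is not excluded even for a feasible problem, and we do not claim convergence of the multipliers in case (b). Finally, we do not prove that Anderson steps are faster than plain steps, and we have run no numerical experiments.

## Appendix A. Estimates for One Iteration

The constants $C,c_0>0$ do not depend on $k$ and may change between lines. Write

$$h=\varphi_1(p)+\varphi_2(v),\qquad \mathcal L=h+\langle\lambda,\Delta\rangle,\qquad l_k=\|r_k\|+\|u_{k+1}-u_k\|.$$

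From (2), (4) and (5),

$$\|\Delta\|\le C\sqrt\gamma\,\rho,\qquad \psi=\mathcal L-\tfrac12(\rho^{\rm p})^2+\tfrac\gamma2(\rho^{\rm d})^2. \tag{8}$$

In damped mode, $\mu\|\eta\|\le C\mu^{2/3}$ and

$$Q:=\mu\psi=\mu h+\mu\langle\eta,\Delta\rangle+\tfrac12\|\Delta\|^2+\tfrac12\|r\|^2. \tag{9}$$

If $\rho^{\rm d}\le\rho^{\rm p}$ in this mode, then $\|r\|\le\frac{\sqrt\mu}2\|\Delta-r\|$. For $\mu\le1$ this gives

$$\|r\|\le\sqrt\mu\,\|\Delta\|. \tag{10}$$

Each iteration is of exactly one of three kinds:

- A *descent step* is a plain step or one accepted by (E). It has $\rho_k=\|r_k\|/\gamma_k$.
- A *threshold step* multiplies $T$ by $\vartheta$. It has $\rho_k\le T_k$.
- A *penalty step* halves $\gamma$.

Put $\bar T_k=T_k+\omega(T_k)$. Geometric decay and the condition on $\omega$ give, for every $a>0$,

$$\sum_{\text{threshold steps}}(T_k^a+\bar T_k)<\infty,\qquad \sum_{\text{penalty steps}}\mu_k^a<\infty. \tag{11}$$

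**Lemma A.1.** *The following hold for every run, bounded or not.*

1. *A descent step has $\psi_k-\psi_{k+1}\ge c_0\,l_k^2/\gamma_k$.*
2. *A multiplier step has $l_k=2\|r_k\|$ and*
$$\psi_{k+1}\le h_k+\langle\eta_{k+1},\Delta_k\rangle+\frac{\|\Delta_k\|^2}{2\mu_{k+1}}\le\psi_k+C\rho_k^2.$$
3. *A threshold step has $l_k\le C\bar T_k$ and $\psi_{k+1}\le\psi_k+C\bar T_k^2$.*

*Proof.* In damped mode, $\phi$ is a shifted Moreau envelope, so its curvature lies in $[-\sigma/(1-\mu\sigma),1/\mu]$. The curvature of $\gamma\phi$ thus lies in $[-\frac16,\frac12]$. In both modes it lies in a fixed compact subinterval of $(-\frac12,1)$.

For two points $s,s'$ with the same parameters, put $a=u'-u$ and $q=\gamma(\lambda'-\lambda)$. Then $s'-s=a+q$ and $\|q\|\le\|a\|\le2\|s'-s\|$. Taking $w=v$ in (5) at $s'$ gives

$$\gamma\big(\psi(s)-\psi(s')\big)\ge\mathcal B+\langle r,a-q\rangle-\tfrac12\|a\|^2, \tag{12}$$

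where $\mathcal B=\gamma[\phi(u)-\phi(u')+\langle\lambda',a\rangle]$. The function $\gamma\phi+\frac14\|\cdot\|^2$ is convex with $\frac32$-Lipschitz gradient, so

$$\mathcal B\ge\tfrac13\|q+\tfrac a2\|^2-\tfrac14\|a\|^2.$$

For a plain step, $r=a+q$, and the right side of (12) is at least $\frac23\big(\frac9{16}\|a\|^2-\|q-\frac a4\|^2\big)$. The curvature bounds give $\|q-\frac a4\|\le\kappa\|a\|$ with a fixed $\kappa<\frac34$. Since $l_k\le3\|a\|$, part 1 follows for plain steps; this is the descent estimate of [TP20]. For steps accepted by (E), it follows from $l_k\le\|r\|+2\|s'-s\|$.

At a multiplier step, $u_{k+1}=v_k$. Taking $w=v_k$ in (5) and $p_k$ as the trial point in (2) gives the first inequality of part 2. The new ball contains $\eta_k$, so

$$\|\eta_{k+1}-\lambda_k\|\le\|\eta_k-\lambda_k\|=\rho_k/\sqrt{\mu_k}.$$

The second inequality now follows from (8) and $\mu_{k+1}\ge\mu_k/2$.

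For multiplier steps, part 3 follows from part 2. For steps accepted by (R), it follows from (12), which bounds the increase of $\psi$ by $C(\rho\|s'-s\|+\|s'-s\|^2/\gamma)$. ∎

## Appendix B. Łojasiewicz Inequalities with Unbounded Multipliers

"Definable" means globally subanalytic. We use the following standard facts [DM96].

- Bounded subanalytic sets are definable, and first-order formulas preserve definability.
- Definable families admit definable selections and $C^2$ cell decompositions. In a definable family of functions of one variable, the number of monotone $C^1$ pieces is uniformly bounded.
- Near $t=0^+$, a definable function has a convergent Puiseux expansion, possibly with finitely many negative powers.

The last fact has three consequences as $t\to0$. A bounded $W$ satisfies $\dot W=O(t^{a-1})$ for some $a>0$. A positive $Z$ is polynomially bounded in $1/t$ and satisfies $\dot Z/Z=O(1/t)$. A nonzero vector $\Delta\to0$ satisfies $t\dot\Delta=q\Delta+o(\|\Delta\|)$ for some $q>0$.

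The next lemma adapts the curve argument of [Kur98] to allow unbounded coordinates $Z_i$.

**Lemma B.1.** *Let $V$, $\varrho\ge0$, and finitely many $W_i$ and $Z_i\ge1$ be definable functions on a definable set, with $V$ and the $W_i$ bounded. Suppose that along every definable curve, except at finitely many points,*

$$|\dot V|\le C\varrho\sum_i|\dot W_i|+C\varrho^2\sum_i|\dot Z_i|/Z_i. \tag{13}$$

*Then $\operatorname{dist}(V,\Sigma)\le C'\varrho^{1+\alpha}$ for some finite nonempty set $\Sigma$ and some $C',\alpha>0$.*

*Proof.* Let $A_\varepsilon$ be the image of $\{\varrho\le\varepsilon\}$ under $V$, and put $\Sigma=\{0\}\cup\bigcap_{\varepsilon>0}\overline{A_\varepsilon}$. This set is definable.

Suppose it is infinite. Then there is an interval $I$ such that each $A_\varepsilon$ contains all but finitely many points of $I$. Select definably points $\xi(\varepsilon,t)$ with $V=t$ and $\varrho\le\varepsilon$. By the uniform bound on the number of pieces, we can definably choose compact intervals $I_\varepsilon\subset I$, of a fixed length $c_0$, on which the selection is defined and all $W_i,Z_i$ are monotone and $C^1$. The maximum of $Z_i$ on $I_\varepsilon$ is definable in $\varepsilon$, hence polynomially bounded. Integrating (13) gives

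$$c_0\le C\varepsilon+C\varepsilon^2\log(1/\varepsilon),$$

which is false for small $\varepsilon$. So $\Sigma$ is finite.

Let $G(\varepsilon)=\sup\{\operatorname{dist}(V,\Sigma):\varrho\le\varepsilon\}$, with $\sup\emptyset=0$. Unless $G$ vanishes near $0$, select a definable curve $\xi(\varepsilon)$ with $\varrho\le\varepsilon$ and $\operatorname{dist}(V,\Sigma)\ge G(\varepsilon)/2$. Along this curve, $V$ tends to a point of $\Sigma$, and (13) gives $\dot V=O(\varepsilon^\alpha)$ for some $\alpha>0$. Integration yields $G(\varepsilon)=O(\varepsilon^{1+\alpha})$. Boundedness of $V$ covers the remaining values of $\varrho$. ∎

Fix a bounded run with bound $M$. Redefine each $\varphi_i$ as $+\infty$ outside $\{w:\|w\|\le M,\ |\varphi_i(w)|\le M\}$. The truncated functions are definable, and (4) still holds along the run.

Let $S$ be the definable set of all $(\gamma,\eta,p,v,\lambda,e)$ that satisfy (4) for the truncated functions, with $0<\gamma\le\gamma_0$ and $\|\eta\|\le R\gamma^{-1/3}$. In classical mode we also impose on $\lambda$ the bound satisfied by $\lambda_k=\nabla\varphi_1(p_k)$. Define $\psi$ on $S$ by (8). Then (8)–(10) hold on $S$.

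Applying the definition of a regular subgradient in both directions along a definable curve in $S$ gives, except at finitely many points,

$$\dot h=\langle e,\dot v\rangle-\langle\lambda,\dot\Delta\rangle,\qquad \dot{\mathcal L}=\langle e,\dot v\rangle+\langle\dot\lambda,\Delta\rangle. \tag{14}$$

**Lemma B.2.** *There are finite sets $\Sigma,\Sigma'$ and constants $\alpha\in(0,\frac13]$, $C$, $\varepsilon_0>0$ such that the following hold on $S$. Parts 2 and 3 concern damped mode.*

1. *If $\rho\le1$, then $(1+\|\lambda\|)\|\Delta\|\le C\rho$ and $\operatorname{dist}(\psi,\Sigma)\le C\rho^{1+\alpha}$.*
2. *If $\|r\|+\sqrt\mu\le1$, then $\operatorname{dist}(Q,\Sigma')\le C(\|r\|+\sqrt\mu)^{1+\alpha}$.*
3. *If $\rho^{\rm d}\le\rho^{\rm p}$ and $\mu+\|\Delta\|\le\varepsilon_0$, then $\rho\le C\mu^\alpha$.*

Part 3 is a quantitative relative of the complementarity result in [AMS10].

*Proof.* **1.** Put $\Lambda=1+\|\lambda\|$. In damped mode, $\Lambda\le C\mu^{-1/3}+\rho\mu^{-1/2}$. One of these two terms is at least $\Lambda/2$, so $\sqrt\mu\le C(\Lambda^{-3/2}+\rho/\Lambda)$. By (8),

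$$\|\Delta\|\le C\big(\rho\Lambda^{-3/2}+\rho^2\Lambda^{-1}\big).$$

This also holds in classical mode, where $\Lambda$ is bounded. It proves the first claim and shows that $\mathcal L$ is bounded on $\{\rho\le1\}$.

Together with (14), it gives (13) for $V=\mathcal L$, $\varrho=\rho$ and $Z_i=1+|\lambda_i|$. The bounded functions $W_i$ are the coordinates of $v$ and the functions $Z_i^{-1/2}$. Apply Lemma B.1 and use $|\psi-\mathcal L|\le C\rho^2$.

**2.** Take $V=\mu h+\frac12\|\Delta\|^2$ and $\varrho=\|r\|+\sqrt\mu$. By (4) and (14),

$$\dot V=h\dot\mu-2\langle r,\dot v\rangle+\langle r-\mu\eta,\dot\Delta\rangle .$$

Thus (13) holds with $W=(\sqrt\mu,v,\Delta)$ and no $Z_i$. Apply Lemma B.1, and note that $|Q-V|\le C\varrho^{4/3}$ by (9).

**3.** Let $G(t)$ be the supremum of $\min\{\rho,1\}$ over the points with $\rho^{\rm d}\le\rho^{\rm p}$ and $\mu+\|\Delta\|\le t$. Suppose $G(t)\not\to0$. Then there is a definable curve of such points with $\rho\ge c_0$.

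By (10), $\sqrt\mu\,\rho=\|\Delta-r\|\sim\|\Delta\|$ on this curve. Hence $\mu\eta=O(\mu^{2/3})=o(\|\Delta\|)$, and $\mu\lambda=\Delta+o(\|\Delta\|)$. It follows that

$$t\langle\lambda,\dot\Delta\rangle=(q+o(1))\rho^2\quad\text{for some }q>0.$$

On the other hand, $t\dot h\to0$ and $t\langle e,\dot v\rangle=o(\rho)$, because $h$ and $v$ are bounded. This contradicts (14).

Therefore $G(t)\le t^a$ for some $a>0$ and all small $t$. For small $\varepsilon_0$ we obtain $\rho\le(\mu+\|\Delta\|)^a<1$. Then (8) gives $\|\Delta\|\le C\sqrt\mu$, so $\rho\le C\mu^{a/2}$. Finally, take a common $\alpha$ for the three parts. ∎

## Appendix C. Proof for Theorem 4.1

We use the KL length argument of [ABS13] in a form that lets the values cross their limit. Crossings of critical values are treated similarly in [Jos23].

**Lemma C.1.** *Let $V_k\to\ell$, $\theta\in[\frac12,1)$ and $J\subset\mathbb N$. Suppose $V_k-V_{k+1}\ge c_0l_k(l_k+|V_k-\ell|^\theta)$ for all large $k\notin J$. Then, for large $K$,*

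$$\sum_{k\ge K}l_k\le C|V_K-\ell|^{1-\theta}+C\sum_{k\in J,\ k\ge K}\Big(l_k+(V_{k+1}-V_k)_+^{1-\theta}\Big).$$

*Proof.* Let $\chi(t)=\operatorname{sign}(t-\ell)|t-\ell|^{1-\theta}$. For large $k\notin J$, put $\delta=V_k-V_{k+1}\in[0,1]$ and $m=|V_k-\ell|+\delta$. Since $l_k\le C\sqrt\delta$,

$$l_km^\theta\le l_k|V_k-\ell|^\theta+l_k\sqrt\delta\le C\delta .$$

If $\delta=0$, then $l_k=0$. Otherwise $\chi(V_k)-\chi(V_{k+1})\ge(1-\theta)\delta/m^\theta\ge l_k/C$. For $k\in J$, we have $\chi(V_{k+1})-\chi(V_k)\le2(V_{k+1}-V_k)_+^{1-\theta}$. Summing over $k\ge K$ proves the claim. ∎

**Step 1: the constraint violation converges when $\gamma_k\to0$.** By (9), $Q_k$ is bounded below. By Lemma A.1 and (9), it decreases by at least $c_0l_k^2$ at descent steps. It increases by at most $C\bar T_k^2$ at threshold steps and by at most $C\mu_k^{2/3}$ at penalty steps. By (11), $Q_k$ converges to some $Q^*$.

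Hence $r_k\to0$ along descent steps. The same holds along threshold steps, where $\|r_k\|\le\gamma_kT_0$, and along penalty steps, by (10). Now (9) gives $\frac12\|\Delta_k\|^2\to Q^*$.

**Step 2: finite length when $\gamma_k\to0$ and $Q^*>0$.** By (8), $\rho_k\ge c_0/\sqrt{\mu_k}\to\infty$. So there are finitely many threshold steps, and late descent steps satisfy $\|r_k\|\ge c_0\sqrt{\mu_k}$.

Put $\theta=1/(1+\alpha)$. Lemma B.2(2) shows that $Q^*\in\Sigma'$, and then that $|Q_k-Q^*|^\theta\le Cl_k$ at late descent steps. Apply Lemma C.1 with $V=Q$ and $J$ the set of penalty steps. The right side is finite by (10), (11) and Step 1. Thus $\sum l_k<\infty$.

**Step 3: finite length otherwise.** Here there are either finitely many penalty steps, or $\Delta_k\to0$. By Lemma B.2(3), late penalty steps satisfy $\rho_k\le C\mu_k^\alpha$. Lemma A.1 and (11) then show that the increases of $\psi_k$ are summable.

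The sequence $\psi_k$ is bounded below. In damped mode this follows from $\psi\ge h-\frac\mu2\|\eta\|^2$, and in classical mode from the boundedness of $\lambda_k$. Hence $\psi_k\to\ell$.

With $\theta=1/(1+\alpha)$, we have

$$|\psi_k-\ell|^\theta\le C\rho_k\quad\text{for all large }k. \tag{15}$$

This is trivial when $\rho_k>1$. When $\rho_k\le1$ and $\ell\in\Sigma$, it is Lemma B.2(1). When $\ell\notin\Sigma$, that lemma keeps $\rho_k$ away from zero.

Apply Lemma C.1 with $V=\psi$ and $J$ the set of threshold and penalty steps. Its hypothesis follows from Lemma A.1(1) and (15), because $l_k/\gamma_k\ge\max\{l_k/\gamma_0,\rho_k\}$ at descent steps. For large $k\in J$:

- A step accepted by (R) raises $\psi$ by at most $CT_k^{1/\theta}$, by (15) at both endpoints.
- Any other threshold step raises it by at most $CT_k^2$.
- A penalty step raises it by at most $C\mu_k^{2\alpha}$.

Also $l_k\le C\bar T_k$ at threshold steps and $l_k\le C\sqrt{\mu_k}$ at penalty steps. By (11), $\sum l_k<\infty$.

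In every case, therefore, $u_k$ and $v_k$ have a common limit $u^*$. Lower semicontinuity and boundedness of the values place $u^*$ in $\mathrm{dom}\,\varphi_2$, and every cluster point of $p_k$ in $\mathrm{dom}\,\varphi_1$.

**Step 4: the limit when $\gamma_k$ is eventually constant.** We have $\rho_k\le l_k/\gamma$ at late descent steps and $\rho_k\le T_k$ at threshold steps. So $\rho_k\to0$ and $p_k\to u^*$.

In damped mode, a late multiplier step changes $\eta$ by at most $\|\lambda_k-\eta_k\|\le T_k/\sqrt\mu$. By (11), $\eta_k$ converges, and $\lambda_k$ has the same limit $\lambda^*$. In classical mode, $\lambda_k=\nabla\varphi_1(u_k)$ converges as well. Hence $s_k\to s^*=u^*+\gamma\lambda^*$.

The subdifferential of the weakly convex function $\varphi_1$ has a closed graph. So $\lambda^*\in\partial\varphi_1(u^*)$, which means $u^*=\mathrm{prox}_{\gamma\varphi_1}(s^*)$. Passing to the limit in the inequality defining $v_k$ gives $u^*\in\mathrm{prox}_{\gamma\varphi_2}(2u^*-s^*)$. This proves (a).

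**Step 5: the limit when $\gamma_k\to0$.** For every $w\in\mathrm{dom}\,\varphi_1$, (2) gives

$$\mu_k\varphi_1(p_k)+\tfrac12\|p_k-u_k-\mu_k\eta_k\|^2\le\mu_k\varphi_1(w)+\tfrac12\|w-u_k-\mu_k\eta_k\|^2 .$$

Thus every cluster point of $p_k$ is a point of the convex set $\mathrm{dom}\,\varphi_1$ nearest to $u^*$. Such a point is unique, so $p_k\to p^*$.

By (4), $\gamma_k\lambda_k\to(u^*-p^*)/2$. Hence $s_k$ converges and $2u_k-s_k\to(p^*+u^*)/2$. The same limiting argument, applied to the inequality defining $v_k$, completes (c).

If $p^*=u^*$, then $\rho_k\to0$ along the penalty steps by Step 3, and Lemma B.2(1) gives asymptotic stationarity. Assume now the additional hypotheses of (b). If $\lambda_k$ were unbounded along these steps, a subsequence of $\lambda_k/\|\lambda_k\|$ with $\|\lambda_k\|\to\infty$ would converge to a unit vector. By (4), weak convexity and the definition of $\partial^\infty$, this vector would lie in both sets in (6). So $\lambda_k$ has a cluster point along these steps, and passing to the limit in (4) proves stationarity. ∎

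## Appendix D. Proof for Theorem 4.3

**(i)** Consider only large indices. We have $T_k\le D\rho_k\to0$. By the hypothesis and Lemma A.1(2), a threshold step raises $\psi$ by at most $CT_k^2$. The increases from iteration $k$ onward therefore total at most $CT_k^2$, so $\psi_k\ge\ell-CT_k^2$.

For an upper bound, let $j\le k$ be the last index with $T_j<T_{j-1}$. Then $T_j=T_k$, and steps $j,\dots,k-1$ are descent steps. Either $T_j=D\rho_j$, or step $j-1$ is a threshold step with $T_j=\vartheta T_{j-1}$. In both cases $\psi_k\le\psi_j\le\ell+CT_k^2$.

It follows that the decreases from iteration $k$ onward also total at most $CT_k^2$. As long as $T_i\ge T_k/2$, each descent step decreases $\psi$ by at least $c_0\rho_i^2\ge c_0T_k^2/(2D)^2$, and only boundedly many threshold steps can occur. So $T$ halves within a bounded number of iterations, and $T_k\to0$ r-linearly.

Lemma C.1 with $\theta=\frac12$ gives $\sum_{i\ge k}l_i\le CT_k^{\min\{1,\tau\}}$. Moreover $\rho_k\le T_k+l_k/\gamma$, and in damped mode $\|\eta_k-\lambda^*\|\le CT_k$. These bounds give the claim for all the variables.

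**(ii)** We first exclude case (b). The contraction of the multiplier error used here is familiar from local augmented Lagrangian theory [FS12].

Suppose $\mu_k\to0$, and let $k_1<k_2<\cdots$ be the multiplier steps. By Step 3 of Appendix C, $\rho_{k_i}\to0$. Put $w_i=\sqrt{\mu_{k_i}}\,\|\eta_{k_i}-\lambda^*\|$. For large $i$ and $k_{i-1}<k\le k_i$ with $\rho_k\le\varepsilon$, (7) gives

$$|\rho_k^{\rm p}-w_i|\le C\sqrt{\mu_k}\,\rho_k\le\rho_k/4 .$$

Consequently

$$w_i\le\tfrac54\rho_k,\qquad 0<\rho_{k_i}\le\tfrac43w_i. \tag{16}$$

In particular $w_i\to0$, so for large $i$ the first inequality also holds when $\rho_k>\varepsilon$.

The projection ball eventually contains $\lambda^*$. Hence, for large $i$,

$$w_{i+1}\le\sqrt{\mu_{k_i}}\,\|\lambda_{k_i}-\lambda^*\|\le C\sqrt{\mu_{k_i}}\,w_i\le\tfrac\vartheta2w_i .$$

A reduction of $T$ in line 1 or line 3 of iteration $k$ leaves $T\ge2\rho_k$. By (16),

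$$T_{k_{i+1}}\ge\min\{\vartheta T_{k_i},\tfrac85w_{i+1}\},\qquad\text{so}\qquad \frac{T_{k_{i+1}}}{w_{i+1}}\ge\min\Big\{\frac{2T_{k_i}}{w_i},\frac85\Big\}.$$

Eventually $T_{k_i}\ge\frac85w_i>\rho_{k_i}$. Then no further penalty step occurs, a contradiction.

Thus case (a) holds, and $\lambda_k\to\lambda^*$ by (7). Every proximal point satisfies its subgradient inequality globally, up to a quadratic term. Applying this at the iterates and at the limit, and using (7) and (8), we obtain

$$\varphi_1(p_k)-\varphi_1(u^*)=\langle\lambda^*,p_k-u^*\rangle+O(\rho_k^2),$$

$$\varphi_2(v_k)-\varphi_2(u^*)=-\langle\lambda^*,v_k-u^*\rangle+O(\rho_k^2).$$

Adding these and using (8) gives

$$\psi_k-\varphi_1(u^*)-\varphi_2(u^*)=\langle\lambda_k-\lambda^*,\Delta_k\rangle+O(\rho_k^2)=O(\rho_k^2).$$

**(iii)** We follow the dimension argument of [DIL16]. Truncate the unperturbed functions at an integer $M$, as in Appendix B. On each cell of a suitable $C^2$ decomposition of the graph of $\hat\partial\varphi_i$, the form $\sum_j\lambda_j\,\mathrm dw_j$ equals $\mathrm d\varphi_i$. Its exterior derivative vanishes, so the cell is isotropic and has dimension at most $n$. Therefore

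$$\{(p,\lambda,v,\lambda'):\lambda\in\hat\partial\varphi_1(p),\ \lambda'\in\hat\partial\varphi_2(v)\}$$

has dimension at most $2n$.

Map this set to $(b,d)=(\lambda+\lambda',v-p)$. By cell decomposition, there are finitely many open cells covering $\mathbb R^{2n}$ up to a null set, over each of which the preimage is a finite disjoint union of $C^1$ sections.

Two sections cannot have the same $v$ on an open set. They would then have the same $p$ and $h$, hence the same $\lambda$ by (14), and so they would coincide. After removing another null set, distinct sections have distinct values of $v$. Remove these null sets for every integer $M$.

Now fix a remaining $(b,d)$ and a bounded run of the perturbed problem with $p^*=u^*$. For $M$ large enough, the tuple

$$(p_k,\ \lambda_k,\ v_k+d,\ e_k-\lambda_k+b)$$

belongs to the set above and maps to $(b+e_k,d+\Delta_k)$. When $\rho_k$ is small, it lies within $C\rho_k$ of the value of some section at $(b,d)$.

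Since $\liminf\rho_k=0$ and $v_k\to u^*$, exactly one section has $v=u^*+d$ at $(b,d)$. For large $k$ and small $\rho_k$, only that section is possible. This proves (7). ∎

## Appendix E. Proofs for Proposition 4.4 and Corollary 4.2

Write $\varphi=\varphi_1+\varphi_2$.

**Situation 1.** Lemma A.1 and (11) bound $\psi_k$ above. By $L$-smoothness,

$$\psi_k\ge\varphi(v_k)+\frac{1-\gamma L}{2\gamma}\|r_k\|^2 .$$

Since $\varphi$ is level-bounded and bounded below, $v_k$, $r_k$ and $\varphi(v_k)$ are bounded. As $p_k=u_k$ and $\varphi_1$ is continuous, the run is bounded.

**Situation 2.** Let $G$ be the Lipschitz constant of $\varphi_1$. Then $\|\lambda_k\|,\|\eta_k\|\le G$, so a penalty step has $\rho_k^2\le4G^2\mu_k$. Again $\psi_k$ is bounded above. By (9),

$$\psi_k\ge\varphi(v_k)-2G\|\Delta_k\|+\frac{\|\Delta_k\|^2}{2\mu_0},$$

and we conclude as before.

**Situation 3.** Here $v_k$ is bounded and $h_k\ge-C(1+\|\Delta_k\|)$. By (9), there is $C_1$ with $Q_k+C_1\ge1+\|\Delta_k\|$. At a penalty step, (9) and Lemma A.1(2) give

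$$Q_{k+1}+C_1\le\big(1+C\mu_k^{2/3}\big)(Q_k+C_1).$$

All other increases of $Q_k$ are summable. By (11), $Q_k$ is bounded above. Hence $\Delta_k$ and $p_k$ are bounded, and so are the function values. ∎

**Corollary 4.2.** The hypotheses of [OPY20] include those of classical mode, the properness and lower semicontinuity of $\varphi_2$, and the level-boundedness of $\varphi$. Thus (H.1) holds. Assumption (H.2) follows from $\varphi_2\ge\min\varphi-\varphi_1$, with any $\bar\gamma\in(\gamma_0,1/L)$.

They also assume that

$$\mathcal D_\gamma(s,u,v)=\varphi_1(u)+\varphi_2(v)+\tfrac1\gamma\langle s-u,v-u\rangle+\tfrac1{2\gamma}\|v-u\|^2$$

is subanalytic. For $v_0\in\mathrm{dom}\,\varphi_2$, the slices $\mathcal D_\gamma(w,w,v_0)$ and $\mathcal D_\gamma(0,0,w)$ differ from $\varphi_1(w)$ and $\varphi_2(w)$ by polynomials. This gives (H.3). The run is bounded by Proposition 4.4(1) and its step size is constant, so Theorem 4.1(a) applies. ∎
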